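# THE EFFICIENCY–ROBUSTNESS EXPONENT OF THE MINIMUM K-DIVERGENCE ESTIMATOR IN HOMOSCEDASTIC GAUSSIAN MIXTURES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In this paper we determine how far the choice of kernel can improve the minimum $\mathcal K$-divergence estimator (M$\mathcal K$DE) in the high-efficiency regime. We consider regular Gaussian mixtures of fixed dimension with a common covariance matrix, in which the maximum likelihood influence function grows linearly or quadratically. Under a bound $\gamma$ on the influence function, we find the exact exponent at which the best kernel approaches the Cramér–Rao bound as $\gamma\to\infty$. In every such model, it is the fraction $\log(2+\sqrt3)/\sqrt3\approx0.760$ of the exponent in Hampel's unrestricted problem. It is attained by finite Gaussian mixture kernels tuned to the nominal model. For a Gaussian mean with identity covariance, the best excess variance is of order $\gamma^{-4}$ with Gaussian kernels. It is $e^{-(c+o(1))\gamma^2}$ with $c=1/3$ for radially non-increasing kernels, $c\approx0.380$ for all kernels, and $c=1/2$ for unrestricted influence functions.

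***Index Terms—*** Divergences, estimation theory, influence function, robust statistics.

## 1. INTRODUCTION

The maximum likelihood estimator (MLE) asymptotically attains the Cramér–Rao bound (CRB), but in Gaussian models its influence function is unbounded. The price of bounding it is the subject of Hampel's problem [1], [2]: minimize the asymptotic variance when the gross-error sensitivity, i.e., the supremum of the influence function, is at most $\gamma$. The solution is the standard benchmark for B-robust estimators.

Sorek and Todros [3], [4] introduced the M$\mathcal K$DE, which weights the log-likelihood by a kernel density estimate. Unlike density power methods [5], it has a closed-form objective in the Gaussian mixture model (GMM), a property exploited further in [6]. In [3], the estimator is found to be B-robust under a condition on the kernel, and to approach the CRB as the bandwidth grows. Since the kernel is an essentially arbitrary positive function, one might expect a good design to bring the M$\mathcal K$DE close to Hampel's benchmark.

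To our knowledge, neither a lower bound over all kernels nor an optimal kernel shape has been given. Related studies address other trade-offs. Roy et al. [7] optimize variance under a breakdown constraint for divergences built from density powers. Briol et al. [8] examine the role of the bandwidth in maximum mean discrepancy estimation.

The closest mathematical work is that of Polyanskiy and Wu [9]. They showed that moment matching outperforms truncation in approximating the Gaussian Laplace transform, and deduced the existence of "super-flat" Gaussian mixtures. Their bounds concern a complex disk and leave the constants in the exponent unspecified. Our construction shares the idea of matching moments. Here, however, flatness is measured under the data distribution, competing kernels have no support constraint, and the constant in the exponent is the quantity of interest.

**Main contribution:** We find the exact exponent of the efficiency–robustness trade-off of the M$\mathcal K$DE as $\gamma\to\infty$. The setting is a GMM with a common covariance, nonsingular Fisher information, and an MLE influence function of linear or quadratic growth. Let $r_\gamma$ be the Mahalanobis radius at which that influence function reaches $\gamma$. Hampel's optimum has excess variance $\exp\{-(\frac12+o(1))r_\gamma^2\}$. We prove that for the M$\mathcal K$DE with the best kernel, $\frac12$ is replaced by

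$$c_*\triangleq\frac{\log(2+\sqrt3)}{2\sqrt3}=0.3801\ldots\tag{1}$$

This constant does not depend on the dimension, the number of components or the presence of nuisance parameters. The lower bound holds even for kernels chosen with knowledge of the true parameter. The matching kernels, which are tuned to the nominal model, keep the closed-form objective. For a Gaussian mean, we also show that radially non-increasing kernels reach only the exponent $1/3$.

The proofs use two known tools. One is the Hermite diagonalization of a Gaussian kernel under a Gaussian weight [10]. The other is the localization of weighted polynomials [11], which we derive from Mehler's formula by a Chernoff bound, as in [12]. All proofs appear in the Appendix.

## 2. THE EFFICIENCY–ROBUSTNESS FRONTIER

In this section, we define the quantities to be compared. Let $\phi(\cdot;\boldsymbol\mu,\boldsymbol\Sigma)$ denote a normal density on $\mathbb R^p$, and $\phi$ the standard one. Consider the model

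$$f(\mathbf x;\boldsymbol\theta)=\sum\nolimits_{j=1}^k\pi_j(\boldsymbol\theta)\,\phi(\mathbf x;\boldsymbol\mu_j(\boldsymbol\theta),\boldsymbol\Sigma(\boldsymbol\theta)),\qquad k\ge1,\tag{2}$$

whose positive weights, means and positive-definite covariance are smooth in $\boldsymbol\theta\in\mathbb R^m$ near a nominal value $\boldsymbol\theta_0$. We choose coordinates in which $\boldsymbol\Sigma(\boldsymbol\theta_0)=\mathbf I$ and omit the argument $\boldsymbol\theta_0$. The symbol $\mathbb E$ denotes expectation under $f$.

Let $\mathbf s\triangleq\nabla_{\boldsymbol\theta}\log f$ be the score. As in [3], errors are measured by $\|\mathbf a\|_{\mathbf W}\triangleq\sqrt{\mathbf a^T\mathbf W\mathbf a}$, where $\mathbf W$ is positive semidefinite. We assume the following throughout.

**(A1)** The Fisher information $\mathbf J\triangleq\mathbb E[\mathbf s\mathbf s^T]$ is nonsingular.

**(A2)** For some $\Lambda>0$ and $d\in\{1,2\}$, the MLE influence function $\boldsymbol\xi_0\triangleq\mathbf J^{-1}\mathbf s$ satisfies

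$$M(r)\triangleq\max\nolimits_{\|\mathbf x\|\le r}\|\boldsymbol\xi_0(\mathbf x)\|_{\mathbf W}\sim\Lambda r^d\quad\text{as }r\to\infty .$$

Section 5 verifies both assumptions for a Gaussian mean and for the mixture studied in [3]. We set $r_\gamma\triangleq(\gamma/\Lambda)^{1/d}$.

An *influence function* is a square-integrable $\boldsymbol\xi$ with $\mathbb E[\boldsymbol\xi]=\mathbf 0$ and $\mathbb E[\boldsymbol\xi\mathbf s^T]=\mathbf I$. Its sensitivity and its excess variance over the CRB are

$$\Gamma(\boldsymbol\xi)\triangleq\sup_{\mathbf x}\|\boldsymbol\xi(\mathbf x)\|_{\mathbf W},\qquad\Delta(\boldsymbol\xi)\triangleq\mathbb E\|\boldsymbol\xi\|^2_{\mathbf W}-\mathrm{tr}[\mathbf J^{-1}\mathbf W]=\mathbb E\|\boldsymbol\xi-\boldsymbol\xi_0\|_{\mathbf W}^2 .$$

Hampel's frontier is $\Delta_{\rm H}(\gamma)\triangleq\inf\{\Delta(\boldsymbol\xi):\Gamma(\boldsymbol\xi)\le\gamma\}$. Its exponent follows from a routine truncation argument.

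**Proposition 1** (Benchmark). *As $\gamma\to\infty$, $\log\Delta_{\rm H}(\gamma)\sim-r_\gamma^2/2$.*

Following [3], a kernel $K$ is called *admissible* if it is a strictly positive, bounded, continuous and even probability density. This class is invariant under linear changes of coordinates, so we absorb the bandwidth into $K$. The $\mathcal K$-divergence from a density $g$ to the model is

$$\int\psi g\log\frac{g}{f(\cdot;\boldsymbol\theta)}+\log\int\psi f(\cdot;\boldsymbol\theta),\qquad\psi\triangleq\frac{K*g}{\int(K*g)g},$$

and the M$\mathcal K$DE minimizes its empirical version. For a bounded weight $w\ge0$, define

$$\boldsymbol\xi_w\triangleq\mathbf D_w^{-1}(\mathbf s-\mathbf b_w)w,\qquad\mathbf b_w\triangleq\frac{\mathbb E[w\mathbf s]}{\mathbb E[w]},\qquad\mathbf D_w\triangleq\mathbb E[w(\mathbf s-\mathbf b_w)(\mathbf s-\mathbf b_w)^T].\tag{3}$$

This is an influence function whenever $\mathbf D_w$ is invertible, which (A1) guarantees for $w>0$. It is unchanged when $w$ is multiplied by a positive constant.

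Under the regularity conditions of [3], the influence function of the M$\mathcal K$DE is $\boldsymbol\xi_{K*f}$ [3, Eq. (13)]. Its asymptotic covariance at the model is $\mathbb E[\boldsymbol\xi_{K*f}\boldsymbol\xi_{K*f}^T]$. This follows from [3, Th. 3], where at the model the terms $\mathbf d$ and $\mathbf z$ cancel and $\mathbf C=-\bar{\mathbf D}$. Our theorems concern these explicit expressions. The frontier of the M$\mathcal K$DE is

$$\Delta_{\mathcal K}(\gamma)\triangleq\inf\{\Delta(\boldsymbol\xi_{K*f}):K\text{ admissible},\ \Gamma(\boldsymbol\xi_{K*f})\le\gamma\}.\tag{4}$$

## 3. A LOWER BOUND FOR ALL KERNELS

The following theorem shows that no kernel reaches the exponent of Proposition 1.

**Theorem 1** (Lower bound). *Assume that model (2) satisfies (A1) and (A2), and let $c>c_*$. For all sufficiently large $\gamma$, every admissible kernel with $\Gamma(\boldsymbol\xi_{K*f})\le\gamma$ satisfies*

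$$\Delta(\boldsymbol\xi_{K*f})\ge\exp(-c\,r_\gamma^2).$$

**Remark 1.** *The loss does not come from the weighted form (3), since taking $w$ to be the indicator of a ball attains the exponent $1/2$. It comes from the constraint $w=K*f$ with $K\ge0$. A weight of this form cannot reduce the influence function at radius $r_\gamma$ without also perturbing it at smaller radii, where observations are much more frequent.*

## 4. SELECTION OF THE KERNEL FUNCTION

In this section, we construct kernels that match Theorem 1. Let $e_0,e_1,\ldots$ be the orthonormal Hermite functions on $\mathbb R$, with $e_0(t)\propto e^{-t^2/2}$. For a multi-index $n\in\mathbb N_0^p$, write $|n|\triangleq\sum_in_i$ and

$$\chi_n(\mathbf y)\triangleq\prod\nolimits_{i=1}^p3^{-1/8}e_{n_i}(3^{-1/4}y_i).$$

Fix $\delta\in(0,1)$ and set

$$R\triangleq(1-\delta)r_\gamma,\qquad L\triangleq\big\lfloor(1-\delta)R^2/(2\sqrt3)\big\rfloor .\tag{5}$$

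Let $B_R$ be the centered ball of radius $R$, and let $\boldsymbol\chi\triangleq(\chi_n)_{|n|\le L}$. Define

$$K^\circ\triangleq\mathbb 1_{B_R}\big(1+\boldsymbol\chi^T\mathbf G^{-1}\mathbf u\big),\qquad\mathbf G\triangleq\int_{B_R}\boldsymbol\chi\boldsymbol\chi^T,\qquad\mathbf u\triangleq\int_{B_R^c}\boldsymbol\chi .\tag{6}$$

Thus $K^\circ$ is the indicator of a ball plus a ripple, chosen so that $K^\circ$ and the constant $1$ have the same Hermite moments up to degree $L$. We prove that the ripple is exponentially small in $R^2$, so $K^\circ\ge0$. Discretizing, smoothing and normalizing $K^\circ$ gives an admissible kernel.

**Theorem 2** (Attainability). *Assume that model (2) satisfies (A1) and (A2), and let $c<c_*$. For all sufficiently large $\gamma$, there is an admissible kernel $K$, which is a finite mixture of Gaussian densities, such that*

$$\Gamma(\boldsymbol\xi_{K*f})\le\gamma\qquad\text{and}\qquad\Delta(\boldsymbol\xi_{K*f})\le\exp(-c\,r_\gamma^2).$$

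Combining Proposition 1 with Theorems 1 and 2 gives the main result.

**Corollary 1** (Universal gap). *In every model (2) satisfying (A1) and (A2),*

$$\lim_{\gamma\to\infty}\frac{\log\Delta_{\mathcal K}(\gamma)}{\log\Delta_{\rm H}(\gamma)}=\frac{\log(2+\sqrt3)}{\sqrt3}=0.7603\ldots$$

Both frontiers are monotone, so the result can be inverted. As the permitted excess variance tends to zero, the least sensitivity of an M$\mathcal K$DE exceeds Hampel's by a factor tending to $(2c_*)^{-d/2}$. This factor is about $1.147$ for $d=1$ and $1.315$ for $d=2$.

**Remark 2.** *For a finite Gaussian mixture kernel, $K*f(\cdot;\boldsymbol\theta)$ is explicit, so the M$\mathcal K$DE objective still needs no numerical integration. The construction uses the nominal model, in particular $\boldsymbol\Sigma(\boldsymbol\theta_0)$. Theorem 2 therefore establishes sharpness at each $\boldsymbol\theta_0$ and is not a data-driven tuning rule. For a Gaussian mean with known covariance, the same kernel works at every $\boldsymbol\theta_0$.*

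## 5. EXAMPLES

**Gaussian mean:** Let $f(\mathbf x;\boldsymbol\theta)=\phi(\mathbf x-\boldsymbol\theta)$ and $\mathbf W=\mathbf I$. By translation, take $\boldsymbol\theta_0=\mathbf 0$. Then $\boldsymbol\xi_0(\mathbf x)=\mathbf x$, both assumptions hold, and $r_\gamma=\gamma$.

For the Gaussian kernel of bandwidth $h$ used in [3], put $\rho\triangleq1/(1+h^2)$. Equation (3) gives $\boldsymbol\xi_{K*f}(\mathbf x)=(1+\rho)^{p/2+1}\mathbf x\,e^{-\rho\|\mathbf x\|^2/2}$, and hence

$$\Gamma=\frac{(1+\rho)^{p/2+1}}{\sqrt{e\rho}},\qquad\Delta=p\Big[\Big(1+\frac{\rho^2}{1+2\rho}\Big)^{p/2+1}-1\Big].$$

The best bandwidth subject to $\Gamma\le\gamma$ has $\rho\sim1/(e\gamma^2)$, so the excess variance decays only polynomially. The next theorem gives the limit for the usual bell-shaped and flat-top kernels.

**Theorem 3** (Monotone kernels). *In this model, the infimum (4) restricted to kernels that are non-increasing functions of $\|\mathbf y\|$ equals $\exp\{-(\frac13+o(1))\gamma^2\}$.*

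The results for the Gaussian mean are summarized below.

| Class | Least excess variance as $\gamma\to\infty$ |
|---|---|
| M$\mathcal K$DE, Gaussian kernels | $(1+o(1))\,p(p+2)/(2e^2\gamma^4)$ |
| M$\mathcal K$DE, radially non-increasing kernels | $\exp\{-(1/3+o(1))\gamma^2\}$ |
| M$\mathcal K$DE, all admissible kernels | $\exp\{-(c_*+o(1))\gamma^2\}$ |
| All influence functions | $\exp\{-(1/2+o(1))\gamma^2\}$ |

The exponent $1/3$ is attained by a smoothed indicator of a ball. The whole gain from $1/3$ to $c_*$ is therefore due to the exponentially small ripple in (6).

**Two-component GMM:** The example in [3] is $\frac12\phi(\mathbf x;\mathbf 0,\sigma^2\mathbf I)+\frac12\phi(\mathbf x;\boldsymbol\eta,\sigma^2\mathbf I)$, where $\boldsymbol\eta_0\ne\mathbf 0$ and $\mathbf W$ selects $\boldsymbol\eta$. Rescale so that $\sigma_0=1$, and let $\tau(\mathbf x)$ be the posterior probability of the second component. The scores are

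$$\mathbf s_{\boldsymbol\eta}=\tau(\mathbf x)(\mathbf x-\boldsymbol\eta_0),\qquad s_{\sigma^2}=\|\mathbf x\|^2/2+O(1+\|\mathbf x\|).$$

They are linearly independent, so (A1) holds.

If the component label were observed, the two scores would be uncorrelated. With $t\triangleq\boldsymbol\eta_0^T(\mathbf x-\boldsymbol\eta_0/2)$, the law of total covariance therefore gives $\mathbf J_{\boldsymbol\eta\sigma^2}=\mathbb E[\tau(1-\tau)(\mathbf x-\boldsymbol\eta_0)t]$. Reflection about $\boldsymbol\eta_0/2$ shows that $\boldsymbol\eta_0^T\mathbf J_{\boldsymbol\eta\sigma^2}=\mathbb E[\tau(1-\tau)t^2]>0$. Hence $s_{\sigma^2}$ enters the $\boldsymbol\eta$-block of $\boldsymbol\xi_0$ with a nonzero coefficient, and (A2) holds with $d=2$. In the high-efficiency limit, even the best kernel thus needs about $31.5\%$ more sensitivity than Hampel's optimum in this model.

## 6. CONCLUSION

In this paper, the high-efficiency exponent of the M$\mathcal K$DE was determined for homoscedastic Gaussian mixtures satisfying (A1) and (A2). Kernel design achieves the fraction $\log(2+\sqrt3)/\sqrt3$ of Hampel's exponent, and no more. The results concern the leading exponent of the asymptotic variance in fixed dimension. Moderate values of $\gamma$, finite samples and unequal component covariances are not covered.

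## APPENDIX: PROOFS

The constants $C$ and those implied by $O(\cdot)$ may change from line to line. They depend on the model, on $\mathbf W$ and on fixed auxiliary numbers such as $\delta$, $A$ and $c$. They never depend on the kernel or on $\gamma$, $r$, $R$, $L$.

### A. Nearly constant weights and proof of Proposition 1

Differentiating (2) gives $f\mathbf s=\sum_j\pi_j\phi(\cdot-\boldsymbol\mu_j)\mathbf P_j$, where the $\mathbf P_j$ are vector polynomials of degree at most two. The posterior probabilities $\pi_j\phi(\cdot-\boldsymbol\mu_j)/f$ have bounded gradients. Hence

$$\|\mathbf s(\mathbf x)\|+\|\nabla_{\mathbf x}\mathbf s(\mathbf x)\|\le C(1+\|\mathbf x\|)^2,\qquad\Big|\log\frac{f(\mathbf x)}{\phi(\mathbf x)}\Big|\le C(1+\|\mathbf x\|).\tag{7}$$

**Lemma 1.** *Let $0\le w\le2$ and $\varepsilon^2(w)\triangleq\mathbb E[(1+\|\mathbf x\|)^4(1-w)^2]$. If $\varepsilon(w)$ is sufficiently small, then $\mathbf D_w$ is invertible and*

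$$\|\boldsymbol\xi_w(\mathbf x)-w(\mathbf x)\boldsymbol\xi_0(\mathbf x)\|\le C\varepsilon(w)(1+\|\mathbf x\|)^2w(\mathbf x),\qquad\Delta(\boldsymbol\xi_w)\le C\varepsilon^2(w).$$

*Proof.* By (7) and the Cauchy–Schwarz inequality, $\mathbb E[w]-1$, $\mathbb E[w\mathbf s]$ and $\mathbb E[w\mathbf s\mathbf s^T]-\mathbf J$ are $O(\varepsilon(w))$. So are $\mathbf b_w$ and $\mathbf D_w^{-1}-\mathbf J^{-1}$. The first claim follows from

$$\boldsymbol\xi_w-w\boldsymbol\xi_0=w\big[(\mathbf D_w^{-1}-\mathbf J^{-1})\mathbf s-\mathbf D_w^{-1}\mathbf b_w\big].$$

Adding $(w-1)\boldsymbol\xi_0$ and taking second moments gives the second. ∎

*Proof of Proposition 1.* Fix $\delta\in(0,1)$. For the upper bound, take $w=\mathbb 1_{B_R}$ with $R=(1-\delta)r_\gamma$. By (7), $\varepsilon^2(w)\le e^{-R^2/2+O(R)}$. For large $\gamma$, Lemma 1 and (A2) give $\Gamma(\boldsymbol\xi_w)\le M(R)+o(1)\le\gamma$ and $\Delta(\boldsymbol\xi_w)\le e^{-R^2/2+O(R)}$.

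For the lower bound, let $r=(1+\delta)r_\gamma$. For large $\gamma$, some $\mathbf x_0\in B_r$ has $\|\boldsymbol\xi_0(\mathbf x_0)\|_{\mathbf W}\ge\gamma+2$. By (7), $\|\boldsymbol\xi_0\|_{\mathbf W}\ge\gamma+1$ on a ball of radius $1/(Cr^2)$ about $\mathbf x_0$. If $\Gamma(\boldsymbol\xi)\le\gamma$, then $\Delta(\boldsymbol\xi)$ is at least the probability of this ball, which is at least $e^{-r^2/2-O(r)}$. Letting $\delta\to0$ completes the proof. ∎

### B. Hermite expansion of Gaussian convolutions

We use Mehler's formula [13]: for $|z|<1$,

$$\sum_{n\ge0}z^ne_n(t)e_n(t')=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big(-\frac{(1+z^2)(t^2+t'^2)-4ztt'}{2(1-z^2)}\Big).\tag{8}$$

Put $q\triangleq2-\sqrt3$, so that

$$1+q^2=4q,\qquad1-q^2=2\sqrt3\,q,\qquad c_*=\log(1/q)/(2\sqrt3).$$

Define $\lambda\triangleq(q/2\pi)^{p/2}$, $\beta_n\triangleq\chi_n*\phi$ and $\kappa_L\triangleq\sum_{|n|\le L}\chi_n^2$. For $A\ge1$, let $X_A$ be the Banach space of $C^2$ functions with finite norm

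$$\|g\|_{(A)}\triangleq\max_{|\alpha|\le2}\sup_{\mathbf y}e^{A\|\mathbf y\|}|\partial^\alpha g(\mathbf y)| .$$

For a bounded linear functional $\ell$ on $X_A$, write $v_\ell(\mathbf x)\triangleq\ell(\phi(\mathbf x-\cdot))$ and $\ell_n\triangleq\ell(\chi_n)$.

**Lemma 2.**

*(a) For $L\ge0$ and $0<t\le1$, $\ \kappa_L(\mathbf y)\le Ct^{-p/2}\exp\big(2tL-\tanh(t)\|\mathbf y\|^2/\sqrt3\big)$.*

*(b) $\|\chi_n\|_{(A)}\le e^{C\sqrt{|n|+1}}$.*

*(c) The $\beta_n$ are orthogonal in $L^2(\phi)$, with $\int\beta_n^2\phi=\lambda q^{|n|}$. For $1\le z\le2$,*

$$\sum\nolimits_nz^{|n|}\beta_n^2(\mathbf x)\le C\exp\big((z-1)\|\mathbf x\|^2/(2\sqrt3)\big).\tag{9}$$

*(d) For every bounded $\ell$, $\ v_\ell=\sum_n\ell_n\beta_n$ pointwise and $\int v_\ell^2\phi=\lambda\sum_nq^{|n|}\ell_n^2$.*

*Proof.* (a) Bound $\kappa_L$ by $z^{-L}\sum_nz^{|n|}\chi_n^2$ with $z=e^{-2t}$, and apply (8) in each coordinate.

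(b) Let $L=|n|+2$ and $|\alpha|\le2$. The relation $e_j'=\sqrt{j/2}\,e_{j-1}-\sqrt{(j+1)/2}\,e_{j+1}$ gives $|\partial^\alpha\chi_n|\le CL\kappa_L^{1/2}$. Apply (a) with $t=L^{-1/2}$ and $\tanh t\ge t/2$. The claim follows because $A\|\mathbf y\|-\|\mathbf y\|^2/(4\sqrt{3L})\le A^2\sqrt{3L}$.

(c) Both statements factor over coordinates, so let $p=1$. Define $T$ on $L^2(\mathbb R)$ by $Tg=\sqrt\phi\,(g*\phi)$, and put $\omega^2=\sqrt3/2$. Gaussian integration and (8) show that the integral kernels of $T^*T$ and $TT^*$ are, respectively,

$$\frac{e^{-(y^2-yy'+y'^2)/3}}{2\sqrt3\,\pi}=\lambda\sum_nq^n\chi_n(y)\chi_n(y'),$$

$$\frac{e^{-(x^2-xx'+x'^2)/2}}{2\sqrt2\,\pi}=\lambda\sum_nq^n\omega\,e_n(\omega x)e_n(\omega x').$$

The first identity gives the orthogonality and the norms. Since the eigenvalues are simple, the second gives $\phi(x)\beta_n^2(x)=\lambda q^n\omega\,e_n^2(\omega x)$. Applying (8) at $zq\le2q<1$ yields

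$$\sum_nz^n\beta_n^2(x)\le Ce^{x^2\zeta(z)},\qquad\zeta(z)\triangleq\frac12-\frac{\sqrt3}2\cdot\frac{1-zq}{1+zq}.$$

The function $\zeta$ is concave, with $\zeta(1)=0$ and $\zeta'(1)=1/(2\sqrt3)$. This proves (9).

(d) In $L^2(\mathbb R^p)$ we have $\phi(\mathbf x-\cdot)=\sum_n\beta_n(\mathbf x)\chi_n$. By (b) and (9) with $z=2$, this series converges absolutely in $X_A$, so $\ell$ may be applied termwise. By (b) and (c), the resulting series also converges in $L^2(\phi)$, and Parseval's identity applies. ∎

The next lemma is the source of the constant $c_*$.

**Lemma 3.** *Fix $A\ge1$ and $c>c_*$. For all sufficiently large $r$, the following holds. If $\ell$ has norm at most $e^{Ar}$ on $X_A$, and $|v_\ell(\mathbf x_0)|\ge e^{-Ar}$ for some $\mathbf x_0\in B_r$, then $\int v_\ell^2\phi\ge e^{-cr^2}$.*

*Proof.* Choose $\delta>0$ with $(1+\delta)c_*<c$, and let $L=\lceil(1+\delta)r^2/(2\sqrt3)\rceil$. Choose $1<z'<z\le2$ such that $c_0\triangleq(1+\delta)\log z'-(z-1)>0$. By Lemma 2(b),

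$$\sum_{|n|>L}z^{-|n|}\ell_n^2\le e^{2Ar}(z')^{-L}\sum_n(z'/z)^{|n|}e^{C\sqrt{|n|+1}}\le Ce^{2Ar}(z')^{-L}.$$

The Cauchy–Schwarz inequality and (9) then give

$$\Big|\sum_{|n|>L}\ell_n\beta_n(\mathbf x_0)\Big|^2\le C\exp\Big(2Ar-\frac{c_0r^2}{2\sqrt3}\Big).$$

For large $r$, Lemma 2(d) therefore implies $|\sum_{|n|\le L}\ell_n\beta_n(\mathbf x_0)|\ge e^{-Ar}/2$. By Cauchy–Schwarz and (9) with $z=1$, we obtain $\sum_{|n|\le L}\ell_n^2\ge e^{-2Ar}/C$. Thus

$$\int v_\ell^2\phi\ge\lambda q^L\sum_{|n|\le L}\ell_n^2\ge e^{-(1+\delta)c_*r^2-O(r)}\ge e^{-cr^2}.\qquad∎$$

### C. Proof of Theorem 1

We may assume $c<2$. Choose $c'>c_*$ and $\delta>0$ with $c'(1+\delta)^2<c$, and set $r=(1+\delta)r_\gamma$. Let $w=K*f$ and $\boldsymbol\xi=\boldsymbol\xi_w$, with $\Gamma(\boldsymbol\xi)\le\gamma$.

*Step 1: a scalar discrepancy.* By (A2), for large $\gamma$ there is $\mathbf x_0\in B_r$ with $\|\boldsymbol\xi_0(\mathbf x_0)\|_{\mathbf W}\ge\gamma+1$. Put $\mathbf a=\mathbf W\boldsymbol\xi_0(\mathbf x_0)/\|\boldsymbol\xi_0(\mathbf x_0)\|_{\mathbf W}$, so that $|\mathbf a^T\mathbf z|\le\|\mathbf z\|_{\mathbf W}$ for every $\mathbf z$. Define

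$$v\triangleq(f/\phi)\,\mathbf a^T(\boldsymbol\xi_0-\boldsymbol\xi).$$

Since $\mathbf a^T(\boldsymbol\xi_0-\boldsymbol\xi)(\mathbf x_0)\ge1$, (7) gives $v(\mathbf x_0)\ge e^{-C(1+r)}$.

Let $\mathcal Q$ be the span of the functions $\mathbf x^\alpha e^{\boldsymbol\mu_j^T\mathbf x}$ with $|\alpha|\le2$ and $1\le j\le k$. Norm it by $\|Q\|_{\mathcal Q}=\max_{B_1}|Q|$. By (3) and the form of $f\mathbf s$ in Appendix A, $v=Q_0-Q_1w$, where

$$Q_0\triangleq(f/\phi)\,\mathbf a^T\boldsymbol\xi_0\in\mathcal Q,\qquad Q_1\triangleq(f/\phi)\,\mathbf a^T\mathbf D_w^{-1}(\mathbf s-\mathbf b_w)\in\mathcal Q .$$

Here $\|Q_0\|_{\mathcal Q}\le C$. Also $Q_1\ne0$, because $\mathbb E[\mathbf a^T\boldsymbol\xi\,\mathbf s^T]=\mathbf a^T\ne\mathbf 0$. Set $Q=Q_1/\|Q_1\|_{\mathcal Q}$ and $\nu=\|Q_1\|_{\mathcal Q}\sum_j\pi_jK(\cdot-\boldsymbol\mu_j)\ge0$. Then

$$v=Q_0\,(1*\phi)-Q\,(\nu*\phi),\qquad|Q(\mathbf x)|\,(\nu*\phi)(\mathbf x)\le\gamma e^{C(1+\|\mathbf x\|)},\tag{10}$$

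where the inequality follows from $|\mathbf a^T\boldsymbol\xi|\le\gamma$ and (7).

*Step 2: positivity bounds the local mass of $\nu$.* The space $\mathcal Q$ is finite-dimensional and translation invariant. Translation by $\pm\mathbf y$ has operator norm at most $e^{C(1+\|\mathbf y\|)}$ on it. Since $\|Q\|_{\mathcal Q}=1$, each ball $\mathbf y+B_1$ contains a point $\mathbf x$ with $|Q(\mathbf x)|\ge e^{-C(1+\|\mathbf y\|)}$. At this point, $\nu\ge0$ gives $\int_{\mathbf y+B_1}\nu\le C(\nu*\phi)(\mathbf x)$. Hence, by (10),

$$\int_{\mathbf y+B_1}\nu\le\gamma e^{C(1+\|\mathbf y\|)}\qquad\text{for all }\mathbf y.\tag{11}$$

*Step 3: representation of $v$.* Define $(\mathcal D_ig)(\mathbf y)=y_ig(\mathbf y)+\partial_ig(\mathbf y)$. For $g=\phi(\mathbf x-\cdot)$ we have $\mathcal D_ig=x_ig$. Completing the square gives

$$\mathbf x^\alpha e^{\boldsymbol\mu^T\mathbf x}\phi(\mathbf x-\mathbf y)=e^{\boldsymbol\mu^T\mathbf y+\|\boldsymbol\mu\|^2/2}\,(\mathcal D^\alpha g)(\mathbf y+\boldsymbol\mu).$$

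By (10), it follows that $v=v_\ell$, where $\ell$ is a linear combination, with coefficients bounded by $C$, of the functionals

$$g\mapsto\int e^{\boldsymbol\mu_j^T\mathbf y}(\mathcal D^\alpha g)(\mathbf y+\boldsymbol\mu_j)\,\tilde\nu(\mathbf y)\,d\mathbf y,\qquad|\alpha|\le2,\quad\tilde\nu\in\{1,\nu\}.$$

Cover $\mathbb R^p$ by unit balls centered on a lattice and use (11). For a sufficiently large $A$, independent of $K$ and $\gamma$, the norm of $\ell$ on $X_A$ is at most $C\gamma=O(r^2)$. We also take $A$ large enough that $v(\mathbf x_0)\ge e^{-Ar}$. Lemma 3 now yields $\int v^2\phi\ge e^{-c'r^2}$ for large $\gamma$, uniformly in $K$.

*Step 4: return to the excess variance.* We have $v^2\phi\le(f/\phi)\|\boldsymbol\xi-\boldsymbol\xi_0\|_{\mathbf W}^2f$. Split the integral at $\|\mathbf x\|=2r$. Using (7), together with $\|\boldsymbol\xi\|_{\mathbf W}\le\gamma$ on the outer region, we get

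$$e^{-c'r^2}\le e^{O(r)}\Delta(\boldsymbol\xi)+e^{-2r^2+O(r)}.$$

Since $c'<2$, it follows that $\Delta(\boldsymbol\xi)\ge e^{-c'r^2-O(r)}\ge e^{-cr_\gamma^2}$ for large $\gamma$. ∎

### D. Proof of Theorem 2

Choose $\delta\in(0,1)$ with $(1-\delta)^3c_*>c$, and use (5) and (6).

*Step 1: the ripple is small.* Fix $t\in(0,1]$ with $\tanh t\ge(1-\delta/2)t$. For $\|\mathbf y\|\ge R$, (5) gives $2tL\le(1-\delta)t\|\mathbf y\|^2/\sqrt3$. By Lemma 2(a),

$$\|\boldsymbol\chi(\mathbf y)\|^2=\kappa_L(\mathbf y)\le C\exp\big(-\delta t\|\mathbf y\|^2/(2\sqrt3)\big)\qquad\text{for }\|\mathbf y\|\ge R .$$

By orthonormality, $\mathbf I-\mathbf G=\int_{B_R^c}\boldsymbol\chi\boldsymbol\chi^T$. Thus $\|\mathbf I-\mathbf G\|$ and $\|\mathbf u\|$ are at most $e^{-c_0R^2}$ for some $c_0>0$ and all large $R$. Lemma 2(a) with $t=1/L$ gives $\sup\kappa_L\le CL^{p/2}$. Therefore $\mathbf G$ is invertible and

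$$\sup|\boldsymbol\chi^T\mathbf G^{-1}\mathbf u|\le CL^{p/4}e^{-c_0R^2}.$$

In particular, $0\le K^\circ\le1+o(1)$. The function $K^\circ$ is even, since $\mathbf u$ vanishes at odd $|n|$ and $\mathbf G$ does not couple even and odd $|n|$.

*Step 2: excess variance.* By (6), $\int K^\circ\boldsymbol\chi=\int_{B_R}\boldsymbol\chi+\mathbf u=\int\boldsymbol\chi$. The functional $\ell(g)=\int(1-K^\circ)g$ thus has $\ell_n=0$ for $|n|\le L$, and its norm on $X_1$ is at most $C$. Let $U\triangleq v_\ell=1-K^\circ*\phi$, so that $|U|\le1$. By Lemma 2(b) and (d),

$$\int U^2\phi\le C\sum_{|n|>L}q^{|n|}e^{C\sqrt{|n|+1}}\le q^Le^{O(R)}.$$

Put $w=K^\circ*f$. Then $1-w=\sum_j\pi_jU(\cdot-\boldsymbol\mu_j)$. Jensen's inequality, (7), and a split at $\|\mathbf x\|=2R$ give

$$\varepsilon^2(w)\le\int U^2e^{C(1+\|\mathbf x\|)}\phi\le e^{O(R)}\big(q^L+e^{-2R^2}\big)\le e^{-(1-\delta)c_*R^2+O(R)}.$$

By Lemma 1 and the choice of $\delta$, $\Delta(\boldsymbol\xi_w)<e^{-cr_\gamma^2}$ for large $\gamma$.

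*Step 3: sensitivity.* For $\|\mathbf x\|\le(1+\delta)R$, Lemma 1, (A2) and $w\le1+o(1)$ give

$$\|\boldsymbol\xi_w(\mathbf x)\|_{\mathbf W}\le(1+o(1))M((1+\delta)R)=(1+o(1))(1-\delta^2)^d\gamma .$$

For $\|\mathbf x\|>(1+\delta)R$, the support of $K^\circ$ gives $w(\mathbf x)\le2\int_{\|\mathbf y\|\ge\delta\|\mathbf x\|/2}f$. On this region, $\|\boldsymbol\xi_w(\mathbf x)\|_{\mathbf W}\le C(1+\|\mathbf x\|)^2w(\mathbf x)=o(1)$ uniformly. Hence $\Gamma(\boldsymbol\xi_w)<\gamma$ for large $\gamma$.

*Step 4: admissibility.* Fix such a $\gamma$. Take even, finitely supported positive measures $\nu_i$ on $B_R$ that converge weakly to $K^\circ(\mathbf y)d\mathbf y$. Let $K_i=\nu_i*\phi(\cdot;\mathbf 0,i^{-2}\mathbf I)$. The functions $K_i*f$ converge to $w$ locally uniformly and have a common Gaussian envelope. Therefore $(1+\|\mathbf x\|)^2|K_i*f-w|\to0$ uniformly.

By (3) and (7), $\boldsymbol\xi_{K_i*f}\to\boldsymbol\xi_w$ uniformly, so the strict inequalities of Steps 2 and 3 persist for large $i$. Normalizing $K_i$ does not change the influence function and gives the required kernel. ∎

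### E. Proof of Theorem 3

*Upper bound.* Fix $\delta\in(0,1)$, and let $R=(1-\delta)\gamma$ and $w=\mathbb 1_{B_R}*\phi$. The Gaussian tail bound gives

$$0\le1-w(\mathbf x)\le C\exp\big(-(1-\delta)(R-\|\mathbf x\|)_+^2/2\big).$$

Since $(R-t)_+^2+t^2/2\ge R^2/3$ for all $t\ge0$, we obtain $\varepsilon^2(w)\le Ce^{-(1-\delta)R^2/3}$. Lemma 1 bounds $\Delta(\boldsymbol\xi_w)$ by a constant multiple of this quantity, and Step 3 of Appendix D gives $\Gamma(\boldsymbol\xi_w)<\gamma$. The argument of Step 4 applies to the radially non-increasing kernels $\mathbb 1_{B_R}*\phi(\cdot;\mathbf 0,i^{-2}\mathbf I)$. Letting $\delta\to0$ gives the upper bound.

*Lower bound.* Let $K$ be admissible and radially non-increasing, with sensitivity at most $\gamma$ and excess variance $\Delta$. For $w=K*\phi$, symmetry gives $\mathbf b_w=\mathbf 0$ and $\mathbf D_w\propto\mathbf I$. After multiplying $K$ by a constant, the influence function is $\mathbf xw(\mathbf x)$.

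Let $\bar w(t)\triangleq\mathbb E[w(\mathbf x)\mid x_1=t]$. From now on, $\phi$ is univariate. Averaging and Jensen's inequality give

$$|t|\,\bar w(t)\le\gamma,\qquad\int t^2(\bar w(t)-1)^2\phi(t)\,dt\le\Delta.\tag{12}$$

Moreover, $\bar w=\bar K*\phi$, where $\bar K(t)=\int K(t,\mathbf y')\phi(\mathbf y';\mathbf 0,2\mathbf I)\,d\mathbf y'$, or $\bar K=K$ if $p=1$. This function is even and decreases to zero on $[0,\infty)$. Hence $\bar K=\int_0^\infty\mathbb 1_{[-y,y]}\,d\nu(y)$ for a finite positive measure $\nu$, and

$$a(t)\triangleq-\bar w'(t)=t\phi(t)\int_0^\infty e^{-y^2/2}\int_{-y}^ye^{tu}\,du\,d\nu(y).$$

A positive mixture of exponentials is log-convex. Thus $H(t)\triangleq\log(a(t)/t)+t^2/2$ is convex on $(0,\infty)$.

Let $r=\gamma+1$ be large. We may assume $\Delta\le r^{-3}$, since otherwise there is nothing to prove. By (12), $\bar w\ge1-1/(2r)$ at some point of $[9,10]$, whereas $\bar w(r)\le1-1/r$. The mean value theorem gives $t_1\in[9,r]$ with $a(t_1)\ge1/(2r^2)$. Since $0\le\bar w\le r$ on $[1,\infty)$, it also gives $t_2\in[t_1+\sqrt r,\,t_1+\sqrt r+1]$ with $a(t_2)\le r$. Consequently,

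$$\frac{H(t_2)-H(t_1)}{t_2-t_1}\le\frac{t_1+t_2}2+\frac{\log(2r^3)}{\sqrt r}\le t_1+\sqrt r .$$

For $1\le t\le t_1$, convexity gives $H(t)\ge H(t_1)-(t_1-t)(t_1+\sqrt r)$. It follows that

$$a(t)\ge\exp\big(-(t_1-t)^2/2-O(r^{3/2})\big).$$

Set $t_0=2t_1/3$, so that $t_0+2\le t_1$. For $t\in[t_0,t_0+1]$,

$$(\bar w(t)-1)^2+(\bar w(t+1)-1)^2\ge\tfrac12\Big(\int_t^{t+1}a\Big)^2\ge e^{-t_1^2/9-O(r^{3/2})}.$$

Integrating over $t$ and using (12), we conclude that

$$\Delta\ge\phi(t_0+2)\,e^{-t_1^2/9-O(r^{3/2})}\ge e^{-t_1^2/3-O(r^{3/2})}\ge e^{-\gamma^2/3-O(\gamma^{3/2})}.\qquad∎$$
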